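# The linearized augmented Lagrangian method with long dual steps and its Arrow–Hurwicz limit

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linearized augmented Lagrangian method for linearly constrained convex problems that have a saddle point. With penalty $\beta$, proximal parameter $r$ and dual step $\gamma\beta$, the method is known to converge if $0<\gamma<2$ and $r>\frac{2+\gamma}{4}\beta\|A^TA\|$. We prove that this bound on $r$ remains sufficient exactly up to $\gamma=6$, and that the optimal coefficient is $\gamma/3$ for $6\le\gamma\le12$. The coefficient $\gamma/2$ is sufficient for every $\gamma\ge2$ and is asymptotically optimal as $\gamma\to\infty$. The last result extends to all convex–concave problems with bilinear coupling that have a saddle point. If the product of the two step sizes and $\|A^TA\|$ is below $2$, the Chambolle–Pock method converges for every extrapolation parameter in $(0,\frac12]$. Under the same condition, the Arrow–Hurwicz method has bounded iterates, and their averages converge with an $O(1/K)$ gap. Above $2$, the Arrow–Hurwicz method can diverge geometrically.

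**Keywords** Convex optimization · Augmented Lagrangian method · Customized proximal point algorithm · Arrow–Hurwicz method · Step size

**Mathematics Subject Classification** 65K10 · 90C25 · 90C47

## 1 Introduction

Our subject is the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $f$ be the sum of $\theta$ and the indicator function of $\mathcal X$. We assume throughout that $f$ is proper, closed and convex, and that the Lagrangian of (1.1) has a saddle point. In basis pursuit, matrix completion and many other applications, the map

$$\operatorname{prox}_{f/r}(a)=\operatorname*{argmin}_x\Big\{f(x)+\frac r2\|x-a\|^2\Big\}$$

is cheap, whereas the subproblem of the augmented Lagrangian method (ALM) (Hestenes 1969; Powell 1969) is expensive. One then uses the linearized ALM (Zhang et al. 2010; Yang and Yuan 2013):

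$$\begin{cases}x^{k+1}=\operatorname{prox}_{f/r}\big(x^k+\frac1rA^T(\mu^k-\beta(Ax^k-b))\big),\\ \mu^{k+1}=\mu^k-\gamma\beta(Ax^{k+1}-b).\end{cases}\tag{1.2}$$

Ma and Ni (2018) placed the case $\gamma=1$ in one family with the customized proximal point algorithms (PPA) of He et al. (2013) and Gu et al. (2014). The family has step sizes $1/r$ and $1/s$ and a real scalar $t$ that enters both updates. It converges for every $t$ when $rs>\|A^TA\|$.

As Sect. 3 shows, $t$ can be removed by a change of variables. If the two updates receive separate scalars $t_1$ and $t_2$, however, the number $\alpha=1+t_2-t_1$ survives this change. It equals $1/\gamma$ in (1.2), and it is the extrapolation parameter of Chambolle and Pock (2011). The value $\alpha=0$ gives the Arrow–Hurwicz method (Arrow et al. 1958; Zhu and Chan 2008). We therefore ask for which $\alpha$ and $\rho$ the condition

$$\|A^TA\|\le\rho\,rs\tag{1.3}$$

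guarantees convergence.

For $\alpha>\frac12$ the answer is known. He et al. (2020) obtained the optimal bound $\rho<4/(1+2\alpha)$ for (1.1), and Banert et al. (2023) obtained it for general saddle-point problems. This is the range $\gamma<2$ familiar from relaxed PPA. For smaller $\alpha$, He and Yuan (2012) secured convergence by adding a correction step. Without a correction, Upadhyaya et al. (2025) certified some parameter values numerically. Upadhyaya (2026) proved convergence for $0<\alpha\le1$ and

$$\rho<\frac{4\alpha(2-\alpha)}{1-2\alpha+9\alpha^2-4\alpha^3}.$$

This bound is below $2$ and tends to zero with $\alpha$.

At $\alpha=0$ the iterates need not converge (He et al. 2014). For their averages, Chambolle and Pock (2011) obtained an $O(1/\sqrt K)$ rate under a boundedness assumption. An $O(1/K)$ rate is known for unconstrained bilinear games (Bailey et al. 2020). With small steps, it is also known for matrix games with an interior equilibrium, and locally for other matrix games (Nan et al. 2025).

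Let $\rho^*(\alpha)$ be the supremum of those $\rho$ for which (1.3) implies convergence on every instance of (1.1) from every starting point. For $\alpha=0$, convergence refers to the averages. We establish the last four rows of the following table.

| $\alpha$ | $\gamma=1/\alpha$ | $\rho^*(\alpha)$ |
|---|---|---|
| $\alpha>\frac12$ | $0<\gamma<2$ | $4/(1+2\alpha)$ (known) |
| $\frac16\le\alpha\le\frac12$ | $2\le\gamma\le6$ | $4/(1+2\alpha)$ |
| $\frac1{12}\le\alpha\le\frac16$ | $6\le\gamma\le12$ | $3$ |
| $0<\alpha<\frac1{12}$ | $\gamma>12$ | in $[2,3]$, with limit $2$ as $\alpha\downarrow0$ |
| $\alpha=0$ | $\infty$ | $2$ |

We prove that $\rho<2$ suffices for $0\le\alpha\le\frac12$ on every convex–concave problem with bilinear coupling that has a saddle point. No smoothness, strong convexity or bounded domain is needed. Together with the known case $\alpha>\frac12$, this shows that the classical condition $rs>\|A^TA\|$ covers the whole range $0\le\alpha\le1$ proposed by Chambolle and Pock, with averaging needed only at $\alpha=0$.

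The proofs use the multipliers of Zames and Falb (1968) and Willems and Brockett (1968), together with the homotopy argument of Megretski and Rantzer (1997). Lessard et al. (2016) applied such tools to optimization algorithms. The main new ingredient is an explicit multiplier with infinite memory, which cancels the coupling exactly on a whole band of frequencies.

Section 2 collects the tools, and Sect. 3 describes the algorithms. Convergence is proved in Sect. 4 and the rate in Sect. 5. Section 6 gives the divergence examples, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Saddle-point characterization of (1.1)

For proper closed convex functions $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$, let

$$\mathcal L(x,\lambda)=f(x)-\lambda^TAx-g(\lambda),\qquad w=(x,\lambda)\in\Omega:=\operatorname{dom}f\times\operatorname{dom}g.\tag{2.1}$$

Problem (1.1) corresponds to $g(\lambda)=-b^T\lambda$. A point $w^*\in\Omega$ is a saddle point if $\mathcal L(x^*,\lambda)\le\mathcal L(x,\lambda^*)$ for all $w\in\Omega$. Equivalently,

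$$A^T\lambda^*\in\partial f(x^*),\qquad -Ax^*\in\partial g(\lambda^*).\tag{2.2}$$

The set $\Omega^*$ of saddle points is assumed nonempty. We write $\|w\|_H^2=r\|x\|^2+s\|\lambda\|^2$ and $\Delta w^k=w^k-w^{k-1}$.

### 2.2 Zames–Falb symbols

To avoid confusion with Lagrange multipliers, we call the multipliers of control theory symbols. A *symbol* is a function $M(z)=\sum_{j\in\mathbb Z}m_jz^{-j}$ on $|z|=1$ with real, absolutely summable coefficients. It acts on square-summable vector sequences by $(Mx)^k=\sum_jm_jx^{k-j}$. In particular,

$$d:=1-z^{-1}$$

acts as $\Delta$.

For sequences we write $\langle x,y\rangle=\sum_k(x^k)^Ty^k$ and $\|x\|_2^2=\langle x,x\rangle$. With $\hat x=\sum_kx^kz^{-k}$, Parseval's identity says that $\langle Mx,y\rangle$ is the mean of $\operatorname{Re}(M\hat y^*\hat x)$ over the unit circle.

We call $M$ a *ZF symbol* if $m_j\le0$ for all $j\ne0$ and $M(1)\ge0$. It is *strict* if, moreover, $M(1)>0$ and $m_{-1}<0$. A ZF symbol satisfies

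$$M=M(1)+\sum_{j\ne0}|m_j|(1-z^{-j}),\qquad \operatorname{Re}M\ge M(1).\tag{2.3}$$

The next lemma is the classical Zames–Falb inequality, with one remainder retained.

**Lemma 2.1** *Let $f$ be convex with $f\ge f(0)=0$. Let $x,u$ be square-summable sequences with $u^k\in\partial f(x^k)$ for all $k\in\mathbb Z$, and put*

$$p_k=f(x^{k-1})-f(x^k)+(u^k)^T\Delta x^k\ge0.\tag{2.4}$$

*Then every ZF symbol satisfies*

$$\langle Mu,x\rangle\ge M(1)\sum_kf(x^k)+|m_{-1}|\sum_kp_k.$$

*Proof* Since $0\le f(x^k)\le(u^k)^Tx^k$, the values $f(x^k)$ are summable. Hence

$$\langle(1-z^{-j})u,x\rangle=\sum_k\big[f(x^{k+j})-f(x^k)-(u^k)^T(x^{k+j}-x^k)\big]\ge0.$$

For $j=-1$ this sum is $\sum_kp_k$. Now use (2.3). □

## 3 Algorithm

### 3.1 A class with two scalars

**Algorithm 1: The two-scalar scheme for (1.1)**

**Input:** $t_1,t_2\in\mathbb R$ and $r,s>0$.

**Initialization:** $(x^0,\mu^0)\in\mathbb R^n\times\mathbb R^m$.

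**Iteration step:**

$$\begin{cases}x^{k+1}=\operatorname{prox}_{f/r}\big(x^k+\frac1rA^T(\mu^k-\frac{1-t_1}s(Ax^k-b))\big),\\ \mu^{k+1}=\mu^k-\frac1s\big((1+t_2)Ax^{k+1}-t_2Ax^k-b\big).\end{cases}\tag{3.1}$$

Put $\lambda^k=\mu^k-\frac{1-t_1}s(Ax^k-b)$ and $\alpha=1+t_2-t_1$. Substitution turns (3.1) into

$$\begin{cases}x^{k+1}=\operatorname{prox}_{f/r}\big(x^k+\frac1rA^T\lambda^k\big),\\ \lambda^{k+1}=\lambda^k-\frac1s\big(A(x^{k+1}+\alpha\Delta x^{k+1})-b\big).\end{cases}\tag{3.2}$$

This change of variables is affine and invertible, and it fixes every saddle point. It therefore suffices to study (3.2).

*Remark 1* For $f=0$, $b=0$ and a scalar $A$ with $A^2=\rho rs>0$, the iteration matrix of (3.2) has determinant $1-\alpha\rho$. Thus $\alpha<0$ allows geometric divergence for all step sizes, and at $\alpha=0$ the iterates themselves need not converge.

### 3.2 Connections with existing methods

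#### 3.2.1 The customized proximal point algorithms

The choice $t_1=t_2=t$ is Algorithm 1 of Ma and Ni (2018). Here $\alpha=1$ for every $t$. All members of that family therefore generate the same primal sequence once their initial multipliers are matched.

#### 3.2.2 The linearized augmented Lagrangian method

Scheme (1.2) is the case $t_1=1-1/\gamma$, $t_2=0$, $s=1/(\gamma\beta)$. Hence $\alpha=1/\gamma$, and (1.3) reads $r\ge(\gamma/\rho)\beta\|A^TA\|$. The thresholds $4/(1+2\alpha)$, $3$ and $2$ for $\rho$ correspond to the coefficients $(2+\gamma)/4$, $\gamma/3$ and $\gamma/2$.

#### 3.2.3 The Arrow–Hurwicz method

For $t_1=1$ and $t_2=0$ we have $\alpha=0$. The method then alternates proximal steps on the ordinary Lagrangian, with neither a penalty nor an extrapolation.

### 3.3 Extension

In the form (3.2), the scheme extends to (2.1) as the method of Chambolle and Pock (2011).

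**Algorithm 2: The scheme for (2.1)**

**Input:** $\alpha\ge0$ and $r,s>0$.

**Initialization:** $w^0\in\mathbb R^n\times\mathbb R^m$.

**Iteration step:**

$$\begin{cases}x^{k+1}=\operatorname{prox}_{f/r}\big(x^k+\frac1rA^T\lambda^k\big),\\ \lambda^{k+1}=\operatorname{prox}_{g/s}\big(\lambda^k-\frac1sA(x^{k+1}+\alpha\Delta x^{k+1})\big).\end{cases}\tag{3.3}$$

For constraints $Ax\ge b$, this amounts to projecting the dual update in (3.2) onto $\mathbb R^m_+$.

*Remark 2* The projection must be applied to $\lambda$. Projecting $\mu$, as in Algorithm 2 of Ma and Ni (2018), does not preserve solutions when $t\ne1$. For $\min\{x^2/2\mid x\ge-1\}$, the primal step of (3.1) moves away from the saddle point $(0,0)$ whenever $t_1\neq1$.

## 4 Global convergence

In Sects. 4 and 5 we assume that $0\le\alpha\le\frac12$ and that (1.3) holds with $0<\rho<4$.

We first normalize the problem. Passing to $\sqrt r\,x$, $\sqrt s\,\lambda$ and $A/\sqrt{rs}$, we may take $r=s=1$ and $\|A\|^2\le\rho$. Next, for any $w=(x,\lambda)\in\Omega$, the sequence $w^k-w$ obeys (3.3) with the functions

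$$f_w(\xi)=f(x+\xi)-f(x)-\lambda^TA\xi,\qquad g_w(\eta)=g(\lambda+\eta)-g(\lambda)+\eta^TAx.\tag{4.1}$$

If $w\in\Omega^*$, both functions are nonnegative by (2.2). After shifting by a chosen saddle point, we may therefore assume

$$f\ge f(0)=0,\qquad g\ge g(0)=0.\tag{4.2}$$

An affine $g$ becomes $g=0$.

We embed the iteration in a damped and forced system:

$$\begin{aligned}u^k+\varepsilon'x^k+\Delta x^k-A^T\lambda^{k-1}&=e_1^k,&u^k&\in\partial f(x^k),\\ v^k+\varepsilon\lambda^k+\Delta\lambda^k+A(x^k+\alpha\Delta x^k)&=e_2^k,&v^k&\in\partial g(\lambda^k).\end{aligned}\tag{4.3}$$

For $\varepsilon,\varepsilon'\ge0$, two proximal steps determine $w^k$ uniquely from $w^{k-1}$ and $e^k=(e_1^k,e_2^k)$. Algorithm 2 is the case $\varepsilon=\varepsilon'=0$, $e=0$. Define $p_k$ by (2.4), define $q_k$ in the same way from $(g,\lambda,v)$, and put

$$E_\varepsilon(w)=\Big(1+\frac\varepsilon2\Big)\|w\|^2+\lambda^TAx\ \ge\ \Big(1-\frac{\sqrt\rho}2\Big)\|w\|^2.$$

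**Lemma 4.1** *Suppose that (4.3) holds at an index $k$ with $\varepsilon'=\varepsilon\ge0$, $e^k=0$ and $w^{k-1}\in\Omega$. Then*

$$\begin{aligned}&E_\varepsilon(w^k)-E_\varepsilon(w^{k-1})+\alpha\|\Delta x^k\|^2+(1+2\alpha)f(x^k)+(1-2\alpha)f(x^{k-1})\\&\qquad+g(\lambda^k)+g(\lambda^{k-1})\le p_k+q_k+\alpha\|\Delta\lambda^k\|^2.\end{aligned}\tag{4.4}$$

*Of (4.2), only $f(0)=g(0)=0$ is needed.*

*Proof* Take the inner product of the first equation in (4.3) with $x^k+x^{k-1}+2\alpha\Delta x^k$, and that of the second with $\lambda^k+\lambda^{k-1}$. Their sum gives

$$\begin{aligned}E_0(w^k)-E_0(w^{k-1})={}&-(u^k+\varepsilon x^k)^T\big((1+2\alpha)x^k+(1-2\alpha)x^{k-1}\big)\\&-(v^k+\varepsilon\lambda^k)^T(\lambda^k+\lambda^{k-1})-2\alpha\|\Delta x^k\|^2-\alpha(\Delta\lambda^k)^TA\Delta x^k.\end{aligned}$$

Convexity gives $(u^k)^Tx^k\ge f(x^k)$, and hence $(u^k)^Tx^{k-1}\ge f(x^{k-1})-p_k$. The same inequalities hold for $g$. The terms containing $\varepsilon$ sum to at most $-\frac\varepsilon2(\|w^k\|^2-\|w^{k-1}\|^2)$. Since $\|A\|\le2$, the last term is at most $\alpha\|\Delta x^k\|^2+\alpha\|\Delta\lambda^k\|^2$. These estimates prove (4.4). □

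The right-hand side of (4.4) obstructs Fejér monotonicity. The next lemma gives a criterion for it to be summable. Put

$$D=\sum_{k\ge1}\big(f(x^k)+g(\lambda^k)\big)+\sum_{k\ge2}\big(p_k+q_k+\alpha\|\Delta\lambda^k\|^2\big).$$

**Lemma 4.2** *Let $M_1$ be a strict ZF symbol, and let $M_2$ be a symbol for which one of the following holds:*

*(i) $M_2$ is a strict ZF symbol;*

*(ii) $g=0$, $\alpha>0$ and $M_2(1)>0$.*

*Put $P_i=\operatorname{Re}(dM_i)$ and $\Gamma=(1+\alpha d)M_2-z\overline{M_1}$. Suppose that, for some $\delta>0$ and all $|z|=1$,*

$$P_1\ge0,\qquad P_2\ge\delta\alpha|d|^2,\qquad \rho|\Gamma|^2\le4P_1\big(P_2-\delta\alpha|d|^2\big).\tag{4.5}$$

*Then the normalized iterates of Algorithm 2 satisfy*

$$\sup_k\|w^k\|^2+D\le C\|w^0\|^2,\tag{4.6}$$

*where $C$ depends only on $\alpha,\rho,\delta,M_1,M_2$.*

*Proof* We consider (4.3) on $\mathbb Z$, with all sequences equal to zero for $k\le0$.

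*Step 1: an a priori estimate.* For all sufficiently small $\varepsilon\in(0,1]$, the function

$$\varepsilon\operatorname{Re}M_2+\tfrac12\delta\alpha|d|^2$$

is positive on the circle. In case (i) this follows from (2.3). In case (ii), $\operatorname{Re}M_2>0$ near $z=1$, and $|d|$ is bounded away from zero elsewhere. Fix such an $\varepsilon$, and let $\varepsilon'\ge\varepsilon$.

Suppose that $e$ and $w$ are square-summable. By (4.3), so are $u$ and $v$. Apply $M_1$ to the first equation and pair it with $x$. Apply $M_2$ to the second and pair it with $\lambda$. The terms involving $\Delta$ or $A$ contribute the mean of

$$P_1\|\hat x\|^2+P_2\|\hat\lambda\|^2+\operatorname{Re}(\Gamma\hat\lambda^*A\hat x),$$

which is at least $\delta\alpha\|\Delta\lambda\|_2^2$ by (4.5). Lemma 2.1 handles the terms involving $u$ and $v$; in case (ii), $v=0$ and $q_k=0$. Using also $\langle M_1x,x\rangle\ge M_1(1)\|x\|_2^2$, we obtain

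$$\delta_0D+\delta_\varepsilon\|w\|_2^2\le\langle M_1e_1,x\rangle+\langle M_2e_2,\lambda\rangle.\tag{4.7}$$

Here $\delta_0>0$ is independent of $\varepsilon$ and $\varepsilon'$, and $\delta_\varepsilon>0$ is independent of $\varepsilon'$. In particular, $\|w\|_2\le G\|e\|_2$, with $G$ independent of $\varepsilon'$.

*Step 2: the damped solutions are square-summable.* Call $\varepsilon'\ge\varepsilon$ *good* if every square-summable input produces a square-summable solution. Since $(u^k)^Tx^k\ge0$ and $(v^k)^T\lambda^k\ge0$, system (4.3) gives

$$\begin{aligned}(1+\varepsilon')\|x^k\|&\le\|x^{k-1}\|+2\|\lambda^{k-1}\|+\|e^k\|,\\(1+\varepsilon)\|\lambda^k\|&\le\|\lambda^{k-1}\|+3\|x^k\|+\|x^{k-1}\|+\|e^k\|.\end{aligned}\tag{4.8}$$

Write $\|\cdot\|_{2,K}$ for the norm of a sequence cut off after index $K$. Then

$$\varepsilon'\|x\|_{2,K}\le2\|\lambda\|_{2,K}+\|e\|_2,\qquad \varepsilon\|\lambda\|_{2,K}\le4\|x\|_{2,K}+\|e\|_2.$$

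Hence every $\varepsilon'>8/\varepsilon$ is good.

Now let $\varepsilon'$ be good, and let $\varepsilon''\ge\varepsilon$ satisfy $|\varepsilon'-\varepsilon''|\le1/(2G)$. Let $w$ be the solution with parameter $\varepsilon''$ and input $e$. Up to index $K$, it agrees with the solution for $\varepsilon'$ whose input is $e+(\varepsilon'-\varepsilon'')(x,0)$, cut off after $K$. Step 1 gives

$$\|w\|_{2,K}\le G\|e\|_2+\tfrac12\|w\|_{2,K}$$

for all $K$, so $\varepsilon''$ is good. After finitely many such moves, we find that $\varepsilon'=\varepsilon$ is good.

*Step 3: removal of the damping.* Take $\varepsilon'=\varepsilon$. Encode the starting point $(x^0,\lambda^0)$ of Algorithm 2 by the input

$$e^1=(x^0+A^T\lambda^0,\ \lambda^0+\alpha Ax^0),\qquad e^k=0\quad(k\ne1).$$

For $\varepsilon=0$, this input reproduces the iterates of Algorithm 2 at all indices $k\ge1$.

For small $\varepsilon>0$, Step 2 shows that $W=\sup_{k\ge1}\|w^k\|$ is finite. The symbols have summable coefficients, so (4.7) gives $D\le C_1\|e^1\|W$. By (4.8), $\|w^1\|\le5\|e^1\|$. Summing (4.4) from $k=2$ therefore yields

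$$\Big(1-\frac{\sqrt\rho}2\Big)W^2\le E_\varepsilon(w^1)+D\le C_2\|e^1\|^2+C_1\|e^1\|W.$$

Thus $W^2+D\le C_3\|e^1\|^2$, with constants independent of $\varepsilon$.

As $\varepsilon\downarrow0$, each $(w^k,u^k,v^k)$ converges to its undamped counterpart, by continuity of the proximal steps. The function values converge as well, since

$$|f(x)-f(x')|\le\max\{\|u\|,\|u'\|\}\,\|x-x'\|\qquad(u\in\partial f(x),\ u'\in\partial f(x')),$$

and likewise for $g$. All terms of $D$ are nonnegative, so Fatou's lemma gives (4.6). □

We now construct the symbols, beginning with general $g$.

**Lemma 4.3** *If $0\le\alpha\le\frac12$ and $\rho<2$, there are strict ZF symbols $M_1,M_2$ that satisfy (4.5) for some $\delta>0$.*

*Proof* Write $z=e^{2i\phi}$, $\sigma=\sin\phi$ and $c=\cos\phi$, so that $d=2i\sigma e^{-i\phi}$. By conjugation and continuity, it suffices to check (4.5) for $0<\phi\le\pi/2$. We take

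$$M_1=M=e^{i\phi}(R-iJ),\qquad M_2=\frac M{1+\alpha d},$$

with real functions $R,J$ of $\phi$. Direct computation gives

$$P_1=2\sigma J,\qquad|\Gamma|=2|J|,\qquad P_2=\frac{2\sigma\big[(1+2\alpha\sigma^2)J+2\alpha\sigma cR\big]}{|1+\alpha d|^2},$$

where $|1+\alpha d|^2=1+4\alpha(1+\alpha)\sigma^2$. Hence (4.5) follows from

$$J\ge0,\qquad T_\rho:=P_2-\frac{\rho J}{2\sigma}\ge\delta\alpha|d|^2.\tag{4.9}$$

*Step 1: the critical symbol.* Define

$$R^0(\phi)=\sin\phi+\cos\phi-1\qquad(0\le\phi\le\pi/2),$$

and extend it to an even function with $R^0(\pi-\phi)=-R^0(\phi)$. The extension is continuous. Its Fourier series is $\sum a_n\cos n\phi$, taken over odd $n\ge1$, with

$$a_1=1-\frac2\pi,\qquad a_n=-\frac4\pi\cdot\frac{n-\sin(n\pi/2)}{n(n^2-1)}<0\quad(n\ge3).$$

For odd $n$ put $\chi_n=\sqrt2\sin(n\pi/4)\in\{-1,1\}$, and define

$$M^0=\sum_na_nz^{(1-\chi_nn)/2}=a_1+a_3z^{-1}+a_5z^3+a_7z^4+a_9z^{-4}+\cdots.\tag{4.10}$$

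Since $M^0(1)=R^0(0)=0$, this is a ZF symbol. It equals $e^{i\phi}(R^0-iJ^0)$, where

$$J^0(\phi)=\sum_na_n\chi_n\sin n\phi=\frac{R^0(\phi-\pi/4)-R^0(\phi+\pi/4)}{\sqrt2}.$$

On $[0,\pi/2]$ we have $R^0=\sqrt2\cos(\phi-\pi/4)-1$. The symmetries of $R^0$ then give

$$J^0(\phi)=\max\{0,\,2\sigma-\sqrt2\}\qquad(0\le\phi\le\pi/2).$$

Also, $J^0$ is odd and $J^0(\pi-\phi)=J^0(\phi)$. Thus $J^0$ vanishes on $[-\pi/4,\pi/4]$ and is nonnegative on $[-\pi/4,\pi]$.

*Step 2: for $M^0$ and $\alpha>0$, we have $T_\rho>0$ on $(0,\pi/2]$.* On $(0,\pi/4]$ this is clear, since $J^0=0$ and $R^0>0$ there.

On $(\pi/4,\pi/2]$ we have $J^0>0$, so it suffices to show $T_2\ge0$. We compute

$$\sigma|1+\alpha d|^2T_2=4\alpha\sigma^3cR^0-J^0\big[1-2\sigma^2+4\alpha\sigma^2c^2+4\alpha^2\sigma^2\big].$$

Here $1-2\sigma^2\le2\alpha(1-2\sigma^2)$ and $4\alpha^2\le2\alpha$. The bracket is therefore at most $2\alpha c^2(1+2\sigma^2)$. Moreover,

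$$R^0=\frac{2\sigma c}{1+\sigma+c},\qquad(1+2\sigma^2)J^0=\frac{4\sigma^4-1}{\sigma+1/\sqrt2}.$$

Consequently,

$$\sigma|1+\alpha d|^2T_2\ge2\alpha c^2\left[\frac{4\sigma^4}{1+\sigma+c}-\frac{4\sigma^4-1}{\sigma+1/\sqrt2}\right].$$

The last bracket is nonnegative exactly when $4\sigma^4(c+1-1/\sqrt2)\le1+\sigma+c$. This holds because $1-1/\sqrt2<0.3$ and

$$\begin{aligned}4\sigma^4(c+0.3)&=(1+c)(1-c^2)\cdot4(1-c)(c+0.3)\\&\le1.69\,(1+c)(1-c^2)\\&\le(1+c)(2-c)=1+\sigma^2+c\le1+\sigma+c.\end{aligned}$$

The second inequality uses $1.69c^2-c+0.31>0$; this quadratic has negative discriminant.

*Step 3: a strict symbol.* For $0<h<\pi/16$ and $\eta>0$, let

$$M=\sum_na_n\Big(\frac{\sin nh}{nh}\Big)^2z^{(1-\chi_nn)/2}-\eta(1+z).$$

Let $\psi_h$ be the triangular probability density on $[-2h,2h]$. The functions associated with $M$ are

$$R=R^0*\psi_h-2\eta\cos\phi,\qquad J=J^0*\psi_h.$$

Thus $J\ge0$ on $[0,\pi/2]$, and $J=0$ on $[0,\pi/4-2h]$. We choose $h$ small, and then $\eta$ small enough that $R>0$ on $[0,\pi/8]$. Then $M(1)=R(0)>0$ and $m_{-1}=-\eta$, so $M$ is a strict ZF symbol. As $h,\eta\to0$, its coefficients converge in $\ell^1$ to those of $M^0$.

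Since $a_1+3a_3=1-4/\pi<0$, we may also assume $m_0+3m_1<0$. Put $\tau=\alpha/(1+\alpha)\le\frac13$. The coefficient of $z^{-j}$ in $(1+\alpha)M_2$ is $\sum_{l\ge0}\tau^lm_{j-l}$. For $j<0$ it is at most $m_j$. For $j\ge1$ it is at most $\tau^{j-1}(m_1+\tau m_0)\le0$. As $M_2(1)=M(1)$, the symbol $M_2$ is also a strict ZF symbol.

It remains to verify (4.9). If $\alpha=0$, then $T_\rho=J(4\sigma^2-\rho)/(2\sigma)$. This is nonnegative once $4\sin^2(\pi/4-2h)\ge\rho$, which holds for small $h$ because $\rho<2$.

If $\alpha>0$, Step 2 and uniform convergence show that $T_\rho$ has a positive minimum on $[\pi/8,\pi/2]$ when $h$ and $\eta$ are small. On $(0,\pi/8]$ we have $J=0$, so $T_\rho=\alpha|d|^2cR/|1+\alpha d|^2$, and $cR$ is bounded away from zero there. Hence (4.9) holds for some $\delta>0$. □

*Remark 3* At $\alpha=0$, no symbols with finitely many terms satisfy Lemma 4.2. Writing $M_l=e^{i\phi}(R_l-iJ_l)$, condition (4.5) gives $J_1,J_2\ge0$ and $\rho(J_1+J_2)^2\le4|d|^2J_1J_2$. Hence $J_1=0$ on the arc $|d|^2<\rho$. For a finite symbol this forces $J_1\equiv0$, and so $m_0=m_{-1}$. This contradicts $m_0>0>m_{-1}$.

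For equality constraints, the freedom in case (ii) allows larger steps.

**Lemma 4.4** *Let $\frac1{12}\le\alpha\le\frac12$ and $\rho<\min\{3,4/(1+2\alpha)\}$. Then (4.5) holds for some $\delta>0$, some strict ZF symbol $M_1$ and some symbol $M_2$ with $M_2(1)>0$.*

*Proof* Put $y=z+z^{-1}\in[-2,2]$, so that $|d|^2=2-y$. For a finite symbol $M$, define the following polynomials in $y$:

$$U=\frac{2\operatorname{Re}(dM)}{|d|^2},\qquad V=2\operatorname{Re}(z^{-1}M),\qquad\Psi_\rho=\Big(\frac{2-y}\rho-1\Big)U+\alpha V.$$

We claim that it suffices to find a strict ZF symbol $M$ with $U\ge0$ and $\Psi_\rho>0$ on $[-2,2]$. Given such an $M$, set

$$M_1=M,\qquad Y=\frac d{1+\alpha d},\qquad M_2=\frac{z\overline M+\frac2\rho P_1\overline Y}{1+\alpha d}.$$

On the circle, $M_2$ is a real rational function of $z$ without poles. It is therefore a symbol, and $M_2(1)=M(1)>0$. Using $z^{-1}/d=-d/|d|^2$, we obtain

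$$\rho|\Gamma|^2=\frac4\rho P_1^2|Y|^2,\qquad P_2=|Y|^2\Big(\frac{P_1}\rho+\frac{\Psi_\rho}2\Big).$$

Since $P_1\ge0$ and $|Y|^2\ge|d|^2/4$, condition (4.5) follows. This proves the claim.

The polynomials $U$ and $V$ depend linearly on $M$, and we have:

| $M$ | $U$ | $V$ |
|---|---|---|
| $1$ | $1$ | $y$ |
| $1-z$ | $2$ | $y-2$ |
| $1-z^{-1}$ | $-y$ | $(2-y)(1+y)$ |
| $1-z^2$ | $2+y$ | $0$ |
| $1-z^3$ | $y(1+y)$ | $(2-y)(1+y)$ |
| $1-z^{-3}$ | $(1+y)(2-y^2)$ | $(2-y)(1+y)(y^2+y-1)$ |

For $\alpha\ge\frac16$, take $M_a=2(1-z^{-1})+(1-z^2)$. Then $U=2-y$ and

$$\Psi_\rho=(2-y)\Big[\frac{2-y}\rho-1+2\alpha(1+y)\Big].$$

The bracket is affine in $y$. It equals $6\alpha-1\ge0$ at $y=2$ and $4/\rho-1-2\alpha>0$ at $y=-2$. Thus $\Psi_\rho>0$ on $[-2,2)$.

For $\frac1{12}\le\alpha<\frac16$, let $M_b=12(1-z^{-1})+5(1-z^3)+(1-z^{-3})$. Its polynomials are

$$U=(2-y)(y-1)^2,\qquad V=(2-y)(1+y)(y^2+y+16).$$

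The ZF symbol $4(12\alpha-1)M_a+(1-6\alpha)M_b$ then has $U\ge0$, $U(-1)>0$ and

$$\Psi_3=(1-6\alpha)(2-y)(1+y)^2\big(1-(\tfrac13-\alpha)y\big)\ge0.$$

Since $\Psi_\rho=\Psi_3+(\frac1\rho-\frac13)(2-y)U$, we again have $\Psi_\rho>0$ on $[-2,2)$.

In both cases, add a small positive multiple of $2+2(1-z^{-1})+(1-z)$. This strict ZF symbol has $U=2(2-y)\ge0$ and $\Psi_\rho(2)=4\alpha>0$. The sum is strict and has $U\ge0$. Its $\Psi_\rho$ is positive on a fixed neighborhood of $y=2$, and by compactness it is positive elsewhere if the multiple is small enough. □

**Theorem 4.5** *Assume that $\Omega^*\ne\emptyset$, that (1.3) holds, and that one of the following conditions is satisfied:*

*(a) $0\le\alpha\le\frac12$ and $\rho<2$;*

*(b) $g$ is affine, $\frac1{12}\le\alpha\le\frac12$ and $\rho<\min\{3,4/(1+2\alpha)\}$.*

*Then there is a constant $C=C(\alpha,\rho)$ such that Algorithm 2 satisfies*

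$$\sup_k\|w^k-w^*\|_H^2+\alpha\sum_{k\ge1}\|\Delta w^k\|_H^2\le C\|w^0-w^*\|_H^2\qquad\forall w^*\in\Omega^*.\tag{4.11}$$

*If $\alpha>0$, the sequence $\{w^k\}$ converges to a point of $\Omega^*$.*

*Proof* Lemmas 4.2–4.4 give (4.6). Summing (4.4) with $\varepsilon=0$ bounds $\alpha\sum_{k\ge2}\|\Delta x^k\|^2$, and (4.11) follows.

By (4.4) and (4.6), the increments of the nonnegative sequence $E_0(w^k-w^*)$ are bounded above by a summable sequence. Therefore

$$\lim_{k\to\infty}E_0(w^k-w^*)\ \text{ exists for every }w^*\in\Omega^*.\tag{4.12}$$

If $\alpha>0$, then $\Delta w^k\to0$. Subdifferentials have closed graphs, so (4.3) shows that every cluster point of the bounded sequence $\{w^k\}$ satisfies (2.2). Take such a cluster point as $w^*$ in (4.12). The limit is then zero, and $E_0$ is positive definite, so $w^k\to w^*$. □

## 5 A worst-case $O(1/K)$ convergence rate

Let $\bar w^K=(\bar x^K,\bar\lambda^K)=\frac1K\sum_{k=1}^Kw^k$. The following result includes the Arrow–Hurwicz method.

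**Theorem 5.1** *Under the assumptions of Theorem 4.5, there is a constant $C=C(\alpha,\rho)$ such that*

$$\mathcal L(\bar x^K,\lambda)-\mathcal L(x,\bar\lambda^K)\le\frac CK\big(\|w^0-w^*\|_H^2+\|w-w^*\|_H^2\big)\tag{5.1}$$

*for all $K\ge1$, $w\in\Omega$ and $w^*\in\Omega^*$. Moreover, $\{\bar w^K\}$ converges to a point of $\Omega^*$.*

*Proof* Normalize at $w^*$ as in Sect. 4. With the functions (4.1), put $F_k=f_w(x^k-x)$ and $G_k=g_w(\lambda^k-\lambda)$. Then

$$F_k+G_k=\mathcal L(x^k,\lambda)-\mathcal L(x,\lambda^k).$$

Apply Lemma 4.1 with $\varepsilon=0$ to $w^k-w$ and $f_w,g_w$. This shift does not change $p_k$ or $q_k$. Summing over $2\le k\le K$ gives

$$2\sum_{k=1}^K(F_k+G_k)\le E_0(w^1-w)+D+(1+2\alpha)F_1+(1-2\alpha)F_K+G_1+G_K.$$

By (4.2),

$$F_k\le D+2\|\lambda\|\,\|x^k-x\|,\qquad G_k\le D+2\|x\|\,\|\lambda^k-\lambda\|.$$

Hence (4.6) bounds the sum by $C(\|w^0\|^2+\|w\|^2)$. Jensen's inequality proves (5.1).

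The averages are bounded. By (5.1) and lower semicontinuity, their cluster points lie in $\Omega^*$. Let $w'$ and $w''$ be two cluster points, and let $B$ be the symmetric bilinear form of $E_0$. Subtracting the limits (4.12) for $w'$ and $w''$ shows that $B(w^k,w'-w'')$ converges. Then $B(\bar w^K,w'-w'')$ converges as well, so $B(w',w'-w'')=B(w'',w'-w'')$. Thus $E_0(w'-w'')=0$, and $w'=w''$. □

For problem (1.1), summing the dual update in (3.2) gives

$$K(A\bar x^K-b)=s(\lambda^0-\lambda^K)-\alpha A(x^K-x^0),$$

which is bounded by (4.11). Taking $w=w^*$ in (5.1) gives

$$0\le\theta(\bar x^K)-\theta(x^*)-(\lambda^*)^T(A\bar x^K-b)=O(1/K).$$

Both $\|A\bar x^K-b\|$ and $|\theta(\bar x^K)-\theta(x^*)|$ are therefore $O(1/K)$.

## 6 Divergence examples

By scaling, it suffices to consider $r=s=1$. All examples have the form

$$\min\{\theta(x)\mid\sqrt\rho\,x=0,\ x\in\mathbb R^{2l}\},\tag{6.1}$$

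and we identify $\mathbb R^{2l}$ with $\mathbb C^l$. The use of roots of unity follows the heavy-ball cycles of Goujaud et al. (2023) and the duality bounds of Zhang et al. (2022). For $z\in\mathbb C\setminus\{0,1\}$, put

$$Z(z)=d+\rho z^{-1}\frac{1+\alpha d}d,\qquad d=1-z^{-1}.$$

**Lemma 6.1** *Let $z_1,\dots,z_l\ne1$ be $N$th roots of unity, and let $\nu_1,\dots,\nu_l>0$ satisfy*

$$\sum_{i=1}^l\nu_i\operatorname{Re}\big[(1-z_i^{-j})Z(z_i)\big]<0\qquad(1\le j\le N-1).\tag{6.2}$$

*Then there is a finite convex function $\theta$ for which (6.1) has a saddle point and (3.2) has an orbit with $\|x^k\|=\kappa^k\|x^0\|$, where $\kappa>1$ and $x^0\ne0$. The averages of this orbit are unbounded.*

*Proof* Choose $\kappa>1$ so close to $1$ that (6.2) remains true with $Z(\kappa z_i)$ in place of $Z(z_i)$. Define $N$-periodic sequences in $\mathbb C^l$ by

$$\xi_i^k=\sqrt{\nu_i}\,z_i^k,\qquad\eta_i^k=-Z(\kappa z_i)\,\xi_i^k.$$

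The real inner product

$$C_j=(\eta^k)^T\xi^{k+j}=-\sum_i\nu_i\operatorname{Re}\big[z_i^{-j}Z(\kappa z_i)\big]$$

does not depend on $k$, and $C_0>C_j$ for $1\le j<N$. Since the $\eta^j$ sum to zero over a period, so do the $C_j$. Hence $C_0>0$. Put

$$\theta(x)=\frac1{2C_0}\Big(\max_j\,(\eta^j)^Tx\Big)^2.$$

The maximum is nonnegative, so $\theta$ is convex and $(0,0)$ is a saddle point. At $x^k=\kappa^k\xi^k$, the maximum equals $\kappa^kC_0$ and is attained at $j\equiv k \pmod N$. Hence $\kappa^k\eta^k\in\partial\theta(x^k)$.

Let $d_i=1-(\kappa z_i)^{-1}$ and $\lambda_i^k=-\sqrt\rho\,(1+\alpha d_i)x_i^k/d_i$. Then the dual update in (3.2) holds. The primal update holds too, because

$$-\Delta x^k+\sqrt\rho\,\lambda^{k-1}=\kappa^k\eta^k\in\partial\theta(x^k).$$

Finally, summing the geometric series in each coordinate shows that $\|\bar x^K\|\to\infty$. □

**Theorem 6.2** *In each of the following cases, (3.2) diverges geometrically, with unbounded averages, on some problem (6.1) that has a saddle point:*

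*(a) $\alpha\ge0$ and $\rho>4/(1+2\alpha)$, in $\mathbb R^2$;*

*(b) $\alpha\ge0$ and $\rho>3$, in $\mathbb R^2$;*

*(c) $\rho>2$ and $0\le\alpha<\alpha_0(\rho)$, in $\mathbb R^4$, for some $\alpha_0(\rho)>0$.*

*Proof* (a) This is the known linear obstruction. Take $N=2$ and $z_1=-1$, and note that $Z(-1)=2-\rho(1+2\alpha)/2<0$.

(b) Take $N=3$ and $z_1=e^{2\pi i/3}$, so that $y=-1$. In the notation of Lemma 4.4,

$$2\operatorname{Re}(MZ)=(3-\rho)U+\rho\alpha V.$$

For $M=1-z^{-1}$ this equals $3-\rho<0$. Since $z_1^{-2}=z_1$, the case $j=2$ corresponds to $M=1-z$, which gives $2(3-\rho)-3\rho\alpha<0$.

(c) Choose $N\equiv2\pmod4$, $N\ge6$, so large that the angles

$$\phi_\pm=\frac\pi4\pm\frac\pi{2N}$$

satisfy $4\sin^2\phi_\pm<\rho$. Then $z_\pm=e^{2i\phi_\pm}$ are $N$th roots of unity.

First let $\alpha=0$. On the unit circle, $Z=d(1-\rho/|d|^2)$. With $z=e^{2i\phi}$ and $n=2j+1$, we have

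$$\operatorname{Re}\big[(1-z^{-j})d\big]=2\sin\phi\,(\sin\phi-\sin n\phi).$$

Choose the positive weights $\nu_\pm=2\sin\phi_\pm/(\rho-4\sin^2\phi_\pm)$. The sum in (6.2) becomes

$$\sum_\pm(\sin n\phi_\pm-\sin\phi_\pm)=\sqrt2\Big(\chi_n\cos\frac{n\pi}{2N}-\cos\frac\pi{2N}\Big),$$

where $\chi_n=\sqrt2\sin(n\pi/4)=\pm1$. For $3\le n\le2N-3$ this is negative, because $|\cos\frac{n\pi}{2N}|<\cos\frac\pi{2N}$. For $n=2N-1\equiv3\pmod8$ we have $\chi_n=1$, and the sum equals $-2\sqrt2\cos\frac\pi{2N}<0$.

These finitely many strict inequalities persist for small $\alpha>0$. Lemma 6.1 now applies in all three cases. □

**Corollary 6.3** *For problem (1.1),*

$$\rho^*(\alpha)=\min\Big\{3,\frac4{1+2\alpha}\Big\}\quad\text{for }\alpha\ge\tfrac1{12},\qquad 2\le\rho^*(\alpha)\le3\quad\text{for }0<\alpha<\tfrac1{12},$$

*and $\rho^*(0)=\lim_{\alpha\downarrow0}\rho^*(\alpha)=2$.*

*Proof* Theorem 6.2 gives all the upper bounds. Theorems 4.5 and 5.1 give the lower bounds for $0\le\alpha\le\frac12$. For $\alpha>\frac12$, Banert et al. (2023) proved that (3.3) converges to a saddle point whenever one exists and $\|A^TA\|/(rs)<4/(1+2\alpha)$. □

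## 7 Conclusions

The restriction $\gamma<2$ can be removed from the linearized ALM for convex problems with a saddle point. Every $\gamma\ge2$ is admissible once $r>\frac\gamma2\beta\|A^TA\|$, and this coefficient is asymptotically optimal. The optimal coefficient is $(2+\gamma)/4$ up to $\gamma=6$, and $\gamma/3$ from there up to at least $\gamma=12$. In the limit of no extrapolation, the Arrow–Hurwicz method has an ergodic $O(1/K)$ rate whenever $rs>\frac12\|A^TA\|$, and the constant $\frac12$ cannot be lowered.

We have not determined $\rho^*(\alpha)$ exactly for $0<\alpha<\frac1{12}$, nor the exact threshold for general $g$ when $0<\alpha<\frac12$. The behavior on the boundary $\rho=\rho^*(\alpha)$ is also not treated.

## References

- Arrow KJ, Hurwicz L, Uzawa H (1958) Studies in linear and non-linear programming. Stanford University Press, Stanford
- Bailey JP, Gidel G, Piliouras G (2020) Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In: Conference on Learning Theory
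- Banert S, Upadhyaya M, Giselsson P (2023) The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998
- Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. *J Math Imaging Vis* 40:120–145
- Goujaud B, Taylor A, Dieuleveut A (2023) Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
- Gu G, He B, Yuan X (2014) Customized proximal point algorithms for linearly constrained convex minimization and saddle-point problems: a unified approach. *Comput Optim Appl* 59:135–161
- He B, Ma F, Yuan X (2020) Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. *IMA J Numer Anal* 40:1188–1216
- He B, You Y, Yuan X (2014) On the convergence of primal-dual hybrid gradient algorithm. *SIAM J Imaging Sci* 7:2526–2537
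- He B, Yuan X (2012) Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J Imaging Sci* 5:119–149
- He B, Yuan X, Zhang W (2013) A customized proximal point algorithm for convex minimization with linear constraints. *Comput Optim Appl* 56:559–572
- Hestenes MR (1969) Multiplier and gradient methods. *J Optim Theory Appl* 4:303–320
- Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J Optim* 26:57–95
- Ma F, Ni M (2018) A class of customized proximal point algorithms for linearly constrained convex optimization. *Comput Appl Math* 37:896–911
- Megretski A, Rantzer A (1997) System analysis via integral quadratic constraints. *IEEE Trans Autom Control* 42:819–830
- Nan T, Das Gupta S, Iyengar G, Kroer C (2025) On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. arXiv preprint
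- Powell MJD (1969) A method for nonlinear constraints in minimization problems. In: Fletcher R (ed) Optimization. Academic Press, pp 283–298
- Upadhyaya M (2026) The Chambolle–Pock method also converges weakly with $0<\theta\le1$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv preprint
- Upadhyaya M, Banert S, Taylor AB, Giselsson P (2025) Automated tight Lyapunov analysis for first-order methods. *Math Program* 209:133–170
- Willems JC, Brockett RW (1968) Some new rearrangement inequalities having application in stability analysis. *IEEE Trans Autom Control* 13:539–549
- Yang J, Yuan X (2013) Linearized augmented Lagrangian and alternating direction methods for nuclear norm minimization. *Math Comput* 82:301–329
- Zames G, Falb PL (1968) Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J Control* 6:89–108
- Zhang J, Carrasco J, Heath WP (2022) Duality bounds for discrete-time Zames–Falb multipliers. *IEEE Trans Autom Control* 67:3521–3528
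- Zhang X, Burger M, Bresson X, Osher S (2010) Bregmanized nonlocal regularization for deconvolution and sparse reconstruction. *SIAM J Imaging Sci* 3:253–276
- Zhu M, Chan TF (2008) An efficient primal-dual hybrid gradient algorithm for total variation image restoration. CAM Report 08-34, UCLA
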